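# Exact Nondivergence and Convergence Conditions for Hyvärinen–Oja's ICA Learning Algorithms With Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lv, Tan, Yi, and Huang gave sufficient conditions for the nondivergence and convergence of Hyvärinen–Oja's kurtosis-based learning algorithms with constant learning rates. This paper replaces them by necessary and sufficient conditions. For the stochastic discrete time (SDT) algorithms and their block versions, an explicit curve divides the parameter space. On one side, a ball is invariant for every admissible input sequence. On the other, for sources with densities supported on bounded intervals, every nonzero initial vector gives an almost surely unbounded trajectory. For the deterministic discrete time (DDT) algorithms, three explicit inequalities characterize almost-everywhere convergence on the largest invariant ball with every source of the desired kurtosis sign extractable. They require only finite fourth moments. The weight direction is shown to converge even when the norm does not, up to a normalized learning rate of $3\sqrt3/2-1$, and this constant is sharp. Below it, the SDT algorithms also approach an independent component direction and stay near it for an exponentially long time.**

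***Index Terms*—Deterministic discrete time (DDT) algorithm, global convergence, independent component analysis (ICA), invariant set, stochastic discrete time (SDT) algorithm.**

## I. Introduction

Independent component analysis (ICA) recovers independent sources from their linear mixtures. The Hebbian-like algorithms of Hyvärinen and Oja [2] extract one source online. Their parameters are a learning rate $\eta$, a norm penalty $a$, and a Hebbian gain $b$. Tracking applications call for a constant $\eta$, which classical stochastic approximation does not cover. The deterministic discrete time (DDT) method [3] keeps $\eta$ constant and averages each stochastic discrete time (SDT) update over the input.

The closest earlier work is by Lv, Tan, Yi, and Huang [1]. They assume $\|\mathbf x\|^4\le\Gamma$, $\eta a<1$, and either $b\Gamma/a<0.4074$ (kurtosis maximization) or $b\Gamma/a<0.2558$ (minimization). Under these conditions they give invariant sets for the SDT algorithms and convergence theorems for the DDT algorithms. Their companion paper [4] reports conditions for stability and chaos within invariant sets. The conditions of [1] are only sufficient. They exclude unbounded sources, and in dimension $n$ they force $b/a=O(n^{-2})$.

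Later work on online ICA concerns algorithms that are renormalized after each step. It includes scaling limits [5], finite-sample bounds [6], and sample complexity [7]. The norm can neither diverge nor oscillate in that setting. Large constant steps have been studied for gradient descent. Chen *et al.* [8] classified the phases of the scalar cubic map that describes the present algorithms on a coordinate axis, so the thresholds $\eta a=1$ and $\eta a=2$ are known in one dimension. Their multidimensional examples decouple into scalar maps. Convergence regions for matrix factorization are studied in [9], [10]. These results do not cover competing sources coupled through a norm penalty.

This paper determines the exact nondivergence region of the SDT algorithms (Theorem 1) and the exact convergence region of the DDT algorithms (Theorem 2). The main difficulty is that, outside the region of [1], a coordinate can be multiplied by a large negative factor. The coordinate ratios used in [1] are then no longer monotone, and a new Lyapunov function is needed. Theorems 3 and 4 extend source extraction to learning rates at which the norm need not converge.

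Section II fixes the notation. Section III states the exact conditions, and Section IV treats stochastic convergence. Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries and Hyvärinen–Oja's Algorithms

Let $n\ge2$ and $\mathbf x=B\mathbf s$, where $B=(\mathbf b_1,\dots,\mathbf b_n)$ is orthogonal. The sources $s_i$ are independent, with zero mean, unit variance, and finite kurtosis $\kappa_i=E\{s_i^4\}-3$. Inputs are independent copies of $\mathbf x$. For $\eta,a,b>0$ and $\sigma=\pm1$, the algorithms are $\mathbf w(k+1)=\Phi_{\mu_k}(\mathbf w(k))$, where

$$\Phi_\mu(\mathbf w)=\mathbf w+\eta\left[\sigma b\,E_\mu\{\mathbf x(\mathbf w^T\mathbf x)^3\}+a(1-\|\mathbf w\|^2)\mathbf w\right].\tag{1}$$

In the *block algorithm*, $\mu_k$ is the empirical distribution of $L$ fresh inputs. The case $L=1$ is the *SDT algorithm*. In the *DDT algorithm*, $\mu_k$ is the law of $\mathbf x$.

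Put $\alpha=\eta a$, $\lambda=1+\alpha$, $f(y)=y(\lambda-y)^2$, and

$$c=\max_{[0,\alpha]}f=\begin{cases}\alpha,&\alpha\le1/2,\\ 4\lambda^3/27,&\alpha\ge1/2,\end{cases}\qquad \rho_*=\frac{c}{\lambda+1}.\tag{2}$$

For a unit vector $\mathbf u$, let $\theta_\mu(\mathbf u)=a-\sigma bE_\mu\{(\mathbf u^T\mathbf x)^4\}$. If $\mathbf u=\mathbf w/\|\mathbf w\|$, then

$$\mathbf u^T\Phi_\mu(\mathbf w)=\left(\lambda-\eta\theta_\mu(\mathbf u)\|\mathbf w\|^2\right)\|\mathbf w\|.\tag{3}$$

Let $\mathbf z=B^T\mathbf w$, $a_0=a-3\sigma b$, and $\beta_i=\sigma b\kappa_i$. The identity $E\{s_i(\mathbf z^T\mathbf s)^3\}=\kappa_iz_i^3+3\|\mathbf z\|^2z_i$ [11] turns the DDT algorithm into

$$z_i(k+1)=m_iz_i(k),\qquad m_i=\lambda-\eta a_0\|\mathbf z(k)\|^2+\eta\beta_iz_i^2(k).\tag{4}$$

Source $i$ is a *target* if $\beta_i>0$. At least one target is assumed to exist. A target $j$ is the *leader* of $\mathbf w$ if $z_j\neq0$ and $\beta_jz_j^2>\beta_iz_i^2$ for all $i\ne j$.

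For the DDT algorithm, $\theta_\mu(B\mathbf u)=a_0-\sum_i\beta_iu_i^4$. Its minimum and maximum on the unit sphere are

$$p_d=a_0-\max_i\beta_i,\qquad q_d=\begin{cases}a_0-\left(\sum_i\beta_i^{-1}\right)^{-1},&\text{if all sources are targets},\\ a_0-\min_i\beta_i,&\text{otherwise}.\end{cases}$$

Put $\hat q=\max\{q_d,a_0\}$. For bounded inputs, let $\Gamma$ be the maximum of $\|\mathbf x\|^4$ on the support. Let $p_s<q_s$ be the numbers $a$ and $a-\sigma b\Gamma$ in increasing order. Every block has $\theta_\mu\in[p_s,q_s]$. Since $\Gamma\ge E\|\mathbf s\|^4\ge E\{s_i^4\}+3$,

$$p_s\le p_d\le q_d\le\hat q<q_s.\tag{5}$$

## III. Convergence Analysis

Consider first a line on which $\theta_\mu$ takes a value $\theta>0$ and which (1) preserves. On it, $y=\eta\theta\|\mathbf w\|^2$ evolves by $f$. A small value $\theta=p$ can raise $\|\mathbf w\|^2$ toward $c/(\eta p)$. A large value $\theta=q$ causes divergence once $\|\mathbf w\|^2>(\lambda+1)/(\eta q)$. The two levels meet when $p/q=\rho_*$. This turns out to be the exact threshold in every dimension.

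### A. Invariant Sets

*Definition 1:* For $R>0$, the ball $S(R)=\{\mathbf w:\|\mathbf w\|^2\le R\}$ is *invariant* if no trajectory starting in it leaves it.

*Theorem 1:* Let the inputs be bounded and let $L\ge1$ be arbitrary. Consider the condition $p_s\ge\rho_*q_s$, that is,

$$\frac{b\Gamma}{a}\le1-\rho_*\quad(\sigma=1),\qquad \frac{b\Gamma}{a}\le\frac1{\rho_*}-1\quad(\sigma=-1).\tag{6}$$

(a) If (6) holds and $c/(\eta p_s)\le R\le(\lambda+1)/(\eta q_s)$, then $S(R)$ is invariant for every input sequence with $\|\mathbf x\|^4\le\Gamma$.

(b) Suppose that (6) fails and that $\mathbf x$ has a density and convex support. Then, for every $\mathbf w(0)\ne0$, the trajectory is almost surely unbounded. If also $p_s>0$, then $\|\mathbf w(k)\|\to\infty$ almost surely.

The admissible values of $b\Gamma/a$ compare with those of [1] as follows.

| $\eta a$ | $\to0$ | $1/2$ | $1$ | $3/2$ | Bound in [1], for $\eta a<1$ |
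|---|---|---|---|---|---|
| $\sigma=1$ | $1$ | $4/5$ | $49/81$ | $64/189$ | $0.4074$ |
| $\sigma=-1$ | $\infty$ | $4$ | $49/32$ | $64/125$ | $0.2558$ |

### B. DDT Algorithms and Global Convergence

The main result does not involve $\Gamma$ and allows unbounded sources.

*Theorem 2:* (a) The DDT algorithm has an invariant ball if and only if

$$0<\rho_*q_d\le p_d.\tag{7}$$

The largest one is then $S_d=S((\lambda+1)/(\eta q_d))$.

(b) Assume (7), and let $\mathbf w_j=\sqrt{a/(a_0-\beta_j)}\,\mathbf b_j$. The following statements are equivalent.

1. Almost every trajectory starting in $S_d$ converges to $\pm\mathbf w_j$ for some target $j$, and each target is obtained from a set of positive measure.
2. The parameters satisfy

$$\alpha\le1\qquad\text{and}\qquad(2+\alpha)\max_i\beta_i\le2a_0.\tag{8}$$

(c) Under (7) and (8), every initial vector with $a_0\|\mathbf w(0)\|^2\le a$ and leader $j$ converges to $\operatorname{sign}(z_j(0))\mathbf w_j$.

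By (4), the Jacobian at $\pm\mathbf w_j$ is diagonal in the coordinates $\mathbf z$, with entries

$$1-2\alpha\quad(\text{coordinate }j),\qquad 1-\frac{\alpha\beta_j}{a_0-\beta_j}\quad(\text{all others}).\tag{9}$$

Thus (8) says that these entries lie in $[-1,1]$ for every target. Theorem 2 shows that this local condition already gives global convergence, even when all entries equal $-1$.

### C. Convergence of the Direction

Source extraction needs only the direction of $\mathbf w$. Let $\alpha_c=3\sqrt3/2-1\approx1.598$, so that $c<\lambda$ exactly when $\alpha<\alpha_c$.

*Theorem 3:* (a) Suppose that $0<c\hat q<\lambda p_d$, that $\eta\hat q\|\mathbf w(0)\|^2<\lambda$, and that $\mathbf w(0)$ has leader $j$. Then the DDT trajectory stays away from zero and infinity, and $\mathbf w(k)/\|\mathbf w(k)\|$ converges exponentially to $\pm\mathbf b_j$. If $\alpha\le1$, then $\mathbf w(k)\to\pm\mathbf w_j$. For $\alpha<\alpha_c$, the first hypothesis holds for all sufficiently small $b$.

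(b) There are values $\alpha>\alpha_c$, arbitrarily close to $\alpha_c$, with the following property. If $\sigma\kappa_i<0$ and $b$ is sufficiently small, every neighborhood of zero contains a nonempty open set of initial vectors for which $|\mathbf b_i^T\mathbf w(k)|/\|\mathbf w(k)\|\to1$.

In (b), the algorithm extracts a source with the wrong sign of kurtosis, so $\alpha_c$ cannot be increased. Part (a) contains Theorems 3 and 4 of [1]. Indeed, their hypotheses give $p_s/q_s>16/27>c/\lambda$ and $\eta q_s\|\mathbf w(0)\|^2\le\lambda$, and (5) applies.

## IV. Extension to the SDT and Block Algorithms

The DDT iterate is in general not the expectation of the SDT iterate, so the stochastic algorithms need their own convergence statement.

*Theorem 4:* Let the inputs be bounded, and let $\mathbf w(0)$ have leader $j$. Suppose that $cq_s<\lambda p_s$ and $\eta q_s\|\mathbf w(0)\|^2<\lambda$ hold at $b=b_0$. There are constants $C,\delta>0$, depending only on the input law, $\eta$, $a$, $\sigma$, $b_0$, and $\mathbf w(0)$, with the following property. For all $b\in(0,b_0]$, $L,K\ge1$, and $\epsilon\in(0,1]$, with probability at least $1-CK^2e^{-\delta L\epsilon^2/b}$,

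$$\left|\frac{z_i(k)}{z_j(k)}\right|\le e^{-\delta bk}\left|\frac{z_i(0)}{z_j(0)}\right|+\epsilon\qquad\text{for all }i\ne j,\ k\le K.$$

The theorem allows every $\eta a<\alpha_c$, including values at which the radial map $f$ is chaotic. Its proof applies martingale bounds to coordinate ratios, as Li and Jordan [6] do for the normalized algorithm. Unlike theirs, its constants are not explicit in $n$.

## V. Examples and Discussions

The following examples are evaluated analytically.

### A. Example 1

Take $n$ Laplace sources, so that $\kappa_i=3$ and $\Gamma=\infty$. Let $\sigma=1$, $\eta a=1/2$, and $b=2a/15$. Then $\beta_i/a_0=2/3$, conditions (7) and (8) hold, and all entries in (9) vanish. Almost every DDT trajectory in $S_d$ therefore converges quadratically, in every dimension.

By contrast, under the conditions of [1] the second entry in (9) is at least $1-|\kappa_j|/\Gamma\ge1-|\kappa_j|/n^2$.

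### B. Example 2

Take $n$ uniform sources, $\sigma=-1$, and $\eta a=1/2$. Then $\beta_i/a_0<2/5$, so (7) and (8) hold for every $b>0$. However, $\Gamma=9n^2$. For every finite $L$, the block algorithm diverges almost surely as soon as $b>4a/(9n^2)$. Global convergence of the DDT algorithm thus does not imply stochastic nondivergence.

### C. Example 3

The second experiment of [1] uses $\sigma=1$, $\eta a=1.25$, and $b\Gamma/a\approx0.4771$. It violates both hypotheses of the theorems in [1], yet the norm was observed to stay bounded. Theorem 1 explains this, since the exact threshold is $1-\rho_*=25/52\approx0.4808$.

## VI. Conclusion

Condition (6) is the exact nondivergence condition for the SDT and block algorithms. Conditions (7) and (8) are the exact global convergence conditions for the DDT algorithms. For small $b$, the product $\eta a$ has three thresholds: $1$ for convergence of the weight vector, $3\sqrt3/2-1$ for guaranteed extraction of a target direction, and $2$ for boundedness. The exact direction threshold for fixed $b$, and the converse in Theorem 1 for discrete sources, are not determined here.

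## Appendix

A prime denotes the value after one step.

*Lemma 1:* Let $p$ and $q$ be the minimum and maximum of $\theta_\mu$. Then

$$\max_{\|\mathbf w\|^2=R}\|\Phi_\mu(\mathbf w)\|^2=g(R):=R\max\{\lambda-\eta pR,\ \eta qR-\lambda\}^2.$$

Moreover, $\Phi_\mu$ maps $S(R_0)$ into itself if and only if $\eta pR_0\ge c$ and $\eta qR_0\le\lambda+1$.

*Proof:* Let $T$ be the symmetric 4-linear form with

$$T(\mathbf v,\mathbf v,\mathbf v,\mathbf v)=(\lambda-\alpha R)\|\mathbf v\|^4+\sigma\eta bR\,E_\mu\{(\mathbf v^T\mathbf x)^4\}.$$

For unit $\mathbf u$, we have $\Phi_\mu(\sqrt R\,\mathbf u)=\sqrt R\,T(\mathbf u,\mathbf u,\mathbf u,\cdot)$ and $T(\mathbf u,\mathbf u,\mathbf u,\mathbf u)=\lambda-\eta R\theta_\mu(\mathbf u)$. Banach's theorem [12] states that a symmetric multilinear form on a Euclidean space attains its largest absolute value over unit vectors with all arguments equal. This gives the formula.

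The inequality $g(R_0)\le R_0$ means $\eta pR_0\ge\alpha$ and $\eta qR_0\le\lambda+1$. Since $g(R)\ge f(\eta pR)/(\eta p)$, invariance also forces $\eta pR_0\ge c$.

Conversely, assume the two stated inequalities and let $R\le R_0$. If $\eta pR\le\alpha$, then $g(R)=f(\eta pR)/(\eta p)\le R_0$. Otherwise $g(R)\le R$. ∎

*Lemma 2:* Let $\rho<\min\{1,\rho_*\}$. Consider $y'=y(\lambda-\theta y)^2$, where $\theta\in[\rho,1]$ may be chosen at each step. From every $y_0>0$, the set of reachable states is unbounded.

*Proof:* From $y>\lambda+1$, the choice $\theta=1$ gives geometric growth. Suppose, then, that all reachable states lie in $[0,\lambda+1]$. Increasing $\rho$ only removes choices, so we may take $\rho>0$ as close to $\min\{1,\rho_*\}$ as needed. Under $\theta=\rho$, the variable $\rho y$ evolves by $f$.

If $\alpha\le1/2$, then $\rho y_0<c=\alpha$, and the $f$-orbit of $\rho y_0$ increases to $\alpha$. Hence $y\to c/\rho>\lambda+1$, a contradiction.

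Let $\alpha>1/2$. The choice $\theta=\rho$ maps $\lambda/(3\rho)$ to $c/\rho>\lambda+1$. This point and its iterated preimages, which accumulate at zero, are therefore unreachable. So is every point of $[\lambda,\lambda/\rho]$, because its successors fill a nondegenerate interval with left endpoint zero.

Measure length by the Chebyshev metric $dy/\sqrt{y(\lambda+1-y)}$, in which $[0,\lambda+1]$ has length $\pi$. For fixed $\theta$, apart from finitely many points, the squared stretching factor is

$$D=\frac{(\lambda-3\theta y)^2(\lambda+1-y)}{\lambda+1-y'}.$$

If $y>\lambda$ or $\lambda>3$, choose $\theta=1$. Then $D=(\lambda-3y)^2/(y^2-\alpha y+1)$. The numerator exceeds the denominator by $8y^2-(5\lambda+1)y+\lambda^2-1$. This is positive for $y\ge\lambda$. It is positive for all $y$ when $\lambda>3$, since its discriminant is $-(\lambda-3)(7\lambda+11)$.

If $y<\lambda\le3$, choose $\theta=\rho$. Since

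$$\rho(\lambda+1-y')<c-f(\rho y)=(\lambda/3-\rho y)^2(4\lambda/3-\rho y),$$

we get $D\ge9\rho(\lambda+1-y)/(4\lambda/3-\rho y)$. Here the numerator exceeds the denominator by at least $\rho(\lambda+9)-4\lambda/3$. This is positive for $\rho$ close to $\rho_*\le1$, because $\lambda^2(\lambda+9)>9(\lambda+1)$ for $\lambda\ge3/2$.

An interval of reachable states avoids $\lambda$, so one of these choices applies throughout it. The interval contains no critical point of the chosen map. (When $\lambda>3$, the point $\lambda/3$ is unreachable because $c>\lambda+1$.) Its length is therefore multiplied by a factor uniformly greater than one. Starting from the nondegenerate interval of successors of $y_0$, we obtain lengths exceeding $\pi$, a contradiction. ∎

*Proof of Theorem 1:* Part (a) follows from Lemma 1, since $\theta_\mu\in[p_s,q_s]$ for every block.

For (b), let $\mathcal X$ be the support. It is convex and carries a centered density, so it contains a ball about zero, of radius $2\epsilon_0$ say. Choose $\mathbf x^*\in\mathcal X$ with $\|\mathbf x^*\|^4=\Gamma$, and put $\mathbf e=\mathbf x^*/\|\mathbf x^*\|$.

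By (3), $\|\mathbf w'\|\ge(1+\alpha/2)\|\mathbf w\|$ when $\|\mathbf w\|^2\le R_1:=\alpha/(2\eta q_s)$. Thus every trajectory that avoids zero has $\|\mathbf w\|^2\ge R_1$ infinitely often.

We first show that the set reachable from any $\mathbf w\ne0$ is unbounded, using blocks of $L$ equal inputs. Suppose it is bounded. Write $\mathbf w=\sqrt R\,\mathbf u$, and suppose the lines $\mathbb R\mathbf u$ and $\mathbb R\mathbf e$ make an angle $\varphi>0$. Let $\mathbf v\perp\mathbf u$ be a unit vector in their plane. The input $\epsilon(\mathbf u\pm\mathbf v)$, with $0<\epsilon\le\epsilon_0$, gives

$$\mathbf w'=\sqrt R\left[(\lambda-\alpha R)\mathbf u+\sigma\eta bR\epsilon^4(\mathbf u\pm\mathbf v)\right]\ne0.$$

With $\epsilon=\epsilon_0$ and a suitable sign, the line turns toward $\mathbb R\mathbf e$ by an angle $\psi$ that is at least a constant times $R$. If $\psi<\varphi$, take this step.

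If $\psi\ge\varphi$, we can land on $\mathbb R\mathbf e\setminus\{0\}$. When $\lambda\ne\alpha R$, a suitable $\epsilon$ does this by continuity. When $\lambda=\alpha R$, we have $\varphi\le\psi=\pi/4$, and the input $\epsilon_0\mathbf e$ does it. Since $R\ge R_1$ infinitely often, the line $\mathbb R\mathbf e$ is reached in finitely many steps.

On this line, the inputs $t\mathbf x^*$, $0\le t\le1$, realize every $\theta_\mu(\mathbf e)\in[p_s,q_s]$. Lemma 2, with $y=\eta q_s\|\mathbf w\|^2$ and $\rho=p_s/q_s$, contradicts boundedness.

Now fix $M>R_1$ and let $A=\{R_1\le\|\mathbf w\|^2\le M\}$. From each point of $A$, some finite input sequence in $\mathcal X$ leads out of $S(M)$. The same holds for nearby points and nearby inputs, and those inputs have positive probability. By compactness, the probability of leaving $S(M)$ within a fixed number of steps is bounded below on $A$. Hence the probability of visiting $A$ infinitely often without leaving $S(M)$ is zero.

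The trajectory almost surely avoids zero, since by (3) hitting zero imposes a nontrivial polynomial equation on the current inputs. It is therefore almost surely unbounded. If $p_s>0$, (3) gives geometric growth once $\eta p_s\|\mathbf w\|^2>\lambda+1$. ∎

We now rescale the DDT algorithm. Assume $p_d>0$, so that $a_0>p_d>0$. Put

$$h_i=\eta a_0z_i^2,\quad H=\sum_ih_i,\quad\gamma_i=\frac{\beta_i}{a_0},\quad P=\frac{p_d}{a_0},\quad Q=\frac{q_d}{a_0},\quad\hat Q=\max\{1,Q\}.$$

Then $P<1$ and $P\le1-\gamma_i\le Q$. In particular, $Q<1$ implies that all $\gamma_i>0$. By (4),

$$h_i'=m_i^2h_i,\qquad m_i=\lambda-H+\gamma_ih_i,\qquad\lambda-\hat QH\le m_i\le\lambda-PH.\tag{10}$$

Lemmas 3–6 assume (7) and (8) and concern states in $S_d=\{QH\le\lambda+1\}$. Define

$$r=\frac{\lambda+1}{\alpha},\qquad N=H-\max_i\gamma_ih_i,\qquad N_0=\alpha+\frac{3\alpha^2}{16}.$$

Then $\max_im_i=\lambda-N$, and

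$$r\ge3,\qquad\hat Q\le rP,\qquad c\le N_0\le6\alpha/5.\tag{11}$$

Indeed, (7) gives $Q\le rP$, and (8) gives $1\le rP$. For $1/2\le\alpha\le1$, we have $c-\alpha=(2\alpha-1)^2(\alpha+4)/27\le5\alpha^2/27$.

*Lemma 3:* Every trajectory starting in the interior of $S_d$ reaches $\{N\le N_0\}$.

*Proof:* On the compact set $\{N\ge N_0,\ H\le H(0)\}$, all $m_i<1$. Moreover, $H'<H$ in each of the following cases.

- If $Q\ge1$, then $m_i\ge\lambda-QH>-1$.
- If $Q<1$ and $H\le\lambda+1$, then $m_i>\lambda-H\ge-1$ whenever $h_i>0$.
- If $H>\lambda+1$, then $PH>\alpha$ and $QH<\lambda+1$, and the formula of Lemma 1 applies.

By compactness, $H$ decreases geometrically while the trajectory stays in this set. Since $H\ge N\ge N_0$ there, it cannot stay forever. ∎

*Lemma 4:* Suppose that a state has leader $j$ and $N\le N_0$. Then $m_j>4/5$, and the next state has leader $j$ and $N'\le N_0$. For every other target $i$,

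$$\frac{\gamma_ih_i'}{\gamma_jh_j'}\le\max\left\{\frac{\gamma_ih_i}{\gamma_jh_j},\frac{16}{27}\right\}.\tag{12}$$

*Proof:* First, $m_j=\lambda-N\ge13/16$. Put $t=\gamma_jh_j$. We have

$$N=(1-\gamma_j)h_j+\sum_{i\ne j}h_i,\qquad N'\le(1-\gamma_j)m_j^2h_j+\sum_{i\ne j}m_i^2h_i.$$

By (8), $(1-\gamma_j)h_j\ge\alpha t/2$, so $t\le2N/\alpha\le12/5$. By (10) and (11),

$$-m_i\le rPH-\lambda\le rN-\lambda=1+r(1-m_j).\tag{13}$$

The second inequality is strict if $h_i>0$ for some $i\ne j$.

If $N\le\alpha$, then $m_j\ge1$ and $-1\le m_i\le m_j$. Thus $N'\le f(N)\le c\le N_0$.

Otherwise write $N=\alpha(1+\delta)$, with $0<\delta\le3\alpha/16$ and $m_j=1-\alpha\delta$. If $Q\ge1$, all $|m_i|\le1$, so $N'\le N$. If $Q<1$, then $m_j-t\le m_i\le m_j$ and $\sum_{i\ne j}h_i\le\frac\alpha2(2+2\delta-t)$. The arithmetic–geometric mean inequality gives

$$N'\le m_j^2N+\frac{\alpha t}{2}(t-2m_j)_+(2+2\delta-t)\le N\left[(1-\alpha\delta)^2+\lambda^2\delta^2\right].$$

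The bracket is at most $1-2\alpha\delta+5\delta^2\le1$.

It remains to prove (12), which also shows that $j$ stays the leader. If $m_i\ge0$, the ratio does not increase. If $m_i<0$, put $t_i=\gamma_ih_i$. Then $0\le t_i<t-m_j\le8/5$, and

$$t_im_i^2=t_i(t-m_j-t_i)^2\le\tfrac4{27}(t-m_j)^3\le\tfrac4{27}\left(\tfrac85\right)^2t\le\tfrac{16}{27}m_j^2t.\qquad∎$$

*Lemma 5:* Along a trajectory as in Lemma 4, if $\gamma_i<0$, then $(1-\gamma_i)h_i\le N_0$ for all large $k$.

*Proof:* Here $Q>1$, so all multipliers are at least $-1$. Put $\xi=(1-\gamma_i)h_i$. Since $m_i\le\lambda-\xi$, we have $\xi'\le c$ when $\xi\le\alpha$, and $\xi'\le\xi$ otherwise.

If the claim fails, $\xi$ stays above $N_0$ and decreases to a positive limit. This forces $m_i\to-1$. Comparing coefficients of the $h_l$ gives

$$\lambda-m_i\le\max\{1/P,Q\}\,N,\qquad\text{where}\quad\max\{1/P,Q\}<Q/P\le r.$$

Hence $N>\alpha$ for all large $k$. From then on, all $|m_l|\le1$ and $0<m_j<1$, so $H$ strictly decreases. Thus $m_i\ge\lambda-QH$ stays away from $-1$, a contradiction. ∎

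The next lemma supplies the Lyapunov function.

*Lemma 6:* Suppose that a state has leader $j$ and $N\le N_0$. Let $i\ne j$ and $h_i>0$. If $\gamma_i<0$, assume also $(1-\gamma_i)h_i\le N_0$. Then $W_i'<W_i$, where

$$W_i=\frac{h_i}{h_j}\max\{1,\tau\}^{r+1},\qquad\tau=\frac{5h_j}{4(\lambda+1)}.$$

*Proof:* Write $W_i=\max\{U,V\}$, with $U=h_i/h_j$ and $V=\tau^{r+1}U$. Then $U'=(m_i/m_j)^2U$ and $V'=m_i^2m_j^{2r}V$.

*Case 1: $m_i\ge0$.* Since $m_i<m_j$, we have $U'<U$. Put $v=h_j/\lambda$. By (10) and (11), $m_i\le\lambda(1-v)$ and $m_j\le\lambda(1-v/r)$. In particular, $v\le1$. With $A=5\lambda^3/(4(\lambda+1))$,

$$\frac{V'}U\le A^{r+1}v^{r+1}(1-v)^2(1-v/r)^{2r}\le A^{r+1}\left[v^2(1-v)e^{-v}\right]^2.$$

The bracket is largest at $v=2-\sqrt2$, where it is less than $0.08$.

As a function of $\ell=1/\lambda\in[1/2,1]$, the quantity $\ln A=\ln\frac54-2\ln\ell-\ln(1+\ell)$ is convex. It equals $\ln\frac{10}3$ at $\ell=1/2$ and is negative at $\ell=1$. Therefore

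$$\ln A\le2(1-\ell)\ln\tfrac{10}3=\tfrac4{r+1}\ln\tfrac{10}3.$$

It follows that $V'/U\le(10/3)^4(0.08)^2<1$.

*Case 2: $m_i<0$.* By (13), $|m_i|<1+r(1-m_j)\le e^{r(1-m_j)}\le m_j^{-r}$. Hence $V'<V$. With $\bar\tau=\max\{1,\tau\}$, we claim that

$$m_j-m_i=\gamma_jh_j-\gamma_ih_i\le\tfrac85\bar\tau.\tag{14}$$

Put $y=h_j/r$, so that $(r-1)y=\frac85\tau$. If $\gamma_i\ge0$, (14) follows from $\gamma_j\le1-1/r$.

Otherwise let $d=1-\gamma_i\in(1,Q]$. By (11), $1-\gamma_j\ge d/r$, so

$$\gamma_jh_j-\gamma_ih_i\le(r-1)y+(d-1)(h_i-y).$$

This proves (14) when $h_i\le y$. When $h_i>y$, we have $N_0\ge dy+h_i>(d+1)y$ and $dh_i\le N_0$. Since $r-1=2/\alpha$, the right side is then at most

$$\frac{2N_0}{\alpha(d+1)}+\frac{(d-1)N_0}d\le\frac65\left(1+\frac{d-1}{d(d+1)}\right)\le\frac85.$$

By (14) and $m_j>4/5$, we get $|m_i|/m_j<2\bar\tau-1\le\bar\tau^2$. Thus $U'<\bar\tau^4U\le W_i$. ∎

The following lemma is a form of the known scalar convergence result [8] that allows vanishing perturbations.

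*Lemma 7:* Let $\alpha\le1$. If $y(k)$ stays in a compact subset of $(0,\lambda)$ and $y(k+1)-f(y(k))\to0$, then $y(k)\to\alpha$.

*Proof:* The set $\Omega$ of limit points satisfies $f(\Omega)=\Omega$. Write its minimum and maximum as $l=f(y_1)$ and $u=f(y_2)$, with $y_1,y_2\in\Omega$. On $(0,\lambda)$, the difference $f(y)-y$ has the sign of $\alpha-y$. Hence $y_2\le\alpha\le y_1\le u\le c$. If $\alpha\le1/2$, then $c=\alpha$, and so $l=u=\alpha$.

If $\alpha>1/2$, then $l\ge f(c)\ge\lambda/3$. The last inequality is equivalent to $9/4\le\lambda^2\le9/2$. So $f$ decreases on $[l,u]$ and exchanges its endpoints:

$$\sqrt u=\sqrt l\,(\lambda-l),\qquad\sqrt l=\sqrt u\,(\lambda-u).$$

If $l<u$, adding and subtracting gives $l+u\mp\sqrt{lu}=\lambda\mp1$. Then $(\sqrt u-\sqrt l)^2=\lambda-2\le0$, a contradiction. Thus $l=u=\alpha$. ∎

*Proof of Theorem 2:* Part (a) follows from Lemma 1.

Assume (7) and (8). Consider a trajectory in $S_d$ that at some time has leader $j$ and $N\le N_0$. A zero coordinate stays zero, so by Lemmas 4–6 every $W_i$ is eventually nonincreasing. Hence eventually $H\le Ch_j$ for a constant $C$. Then $m_j\ge\max\{4/5,\lambda-Ch_j\}$, so $h_j$ is bounded away from zero.

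By (12), every limit point has leader $j$. It also satisfies $N\le N_0$ and the bounds of Lemma 5. Since $W_i$ converges, it takes the same value at a limit point and at its image. Lemma 6 then forces $h_i=0$ at that point. Thus $h_i\to0$ for every $i\ne j$.

Lemma 7, applied to $y=(1-\gamma_j)h_j\le N_0<\lambda$, gives $z_j^2\to a/(a_0-\beta_j)$. Since $m_j>0$, the sign of $z_j$ no longer changes. The trajectory converges to $\pm\mathbf w_j$.

This proves (c), because $H\le\alpha$ implies $N\le N_0$ and $QH<\lambda+1$. In particular, each target is obtained from a set of positive measure.

The DDT map is polynomial, with Jacobian $\lambda I$ at zero. It is therefore a local diffeomorphism outside a null set, so preimages of null sets are null. The states without a leader form a null set. Almost every trajectory thus has a leader at all times, and Lemma 3 completes the proof that 2) implies 1).

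Conversely, let $j$ maximize $\beta_j$. If the second inequality in (8) fails, then by (9), $|m_i|>1$ near $\pm\mathbf w_j$ for all $i\ne j$. A trajectory converging to $\pm\mathbf w_j$ must then hit $\{z_i=0\}$. This happens only from a null set.

Suppose instead that this inequality holds and $\alpha>1$. In (9), the $j$th entry has modulus greater than one, and the others have modulus at most one. Take two points in a sufficiently small closed ball about $\mathbf w_j$ or $-\mathbf w_j$. Suppose their difference $\mathbf d$, in the coordinates $\mathbf z$, satisfies $d_j^2\ge\sum_{i\ne j}d_i^2$. The difference of their images satisfies the same inequality, and $|d_j|$ grows by a factor uniformly greater than one.

Each line parallel to $\mathbf b_j$ therefore contains at most one point whose trajectory stays in that ball. By Fubini's theorem these points form a null set, and so do their iterated preimages. In both cases, 1) fails. ∎

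*Proof of Theorem 3:* (a) By Lemma 1, $H(k)\le\bar H:=\max\{H(0),c/P\}<\lambda/\hat Q$. By (10), all multipliers lie in $[\nu,\lambda]$, where $\nu=\lambda-\hat Q\bar H>0$.

The ratio argument of [1] now applies. Since $m_j-m_i=h_j(\gamma_j-\gamma_ih_i/h_j)$, induction shows that each $h_i/h_j$ is nonincreasing and that the last factor has a positive lower bound. As before, $H\le Ch_j$ and $m_j\ge\max\{\nu,\lambda-Ch_j\}$ keep $h_j$ away from zero. Thus $m_i/m_j$ is uniformly less than one, which gives exponential convergence of the direction.

For $\alpha\le1$, Lemma 7 gives convergence of the vector. Finally, $p_d$ and $\hat q$ tend to $a$ as $b\to0$.

(b) Let $\lambda\ge\lambda_c:=1+\alpha_c$. Put $y_0=\lambda/3$, and define $y_{l+1}\in(0,\lambda/3)$ by $f(y_{l+1})=y_l$. These points depend continuously on $\lambda$. Since $f(y)\ge3y$ on $[0,\lambda/3]$, we have $y_l\le3^{-l}\lambda/3$.

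Fix any $\lambda_1>\lambda_c$. For large $l$, the difference $f(c)-y_l$ is negative at $\lambda_c$ and positive at $\lambda_1$. It vanishes at some intermediate $\lambda$. There, $O=\{c,y_l,\dots,y_0\}$ is a cycle of $f$ through the critical point $y_0$. It satisfies

$$\prod_{y\in O}|\lambda-y|=1,\qquad\sum_{y\in O}\frac y{\lambda-y}\le-\frac c{c-\lambda}+\frac34<0.$$

On the $i$th axis, $y=(1-\gamma_i)h_i$ evolves by $f$. Thus $O$ gives a periodic orbit of (4), with diagonal Jacobians and zero multiplier along that axis. The other coordinates are multiplied by $\lambda-h_i=\lambda-y+\epsilon y$, where $\epsilon=-\gamma_i/(1-\gamma_i)>0$. For small $b$, the modulus of their product over $O$ is

$$\prod_{y\in O}\left|1+\frac{\epsilon y}{\lambda-y}\right|=1+\epsilon\sum_{y\in O}\frac y{\lambda-y}+O(\epsilon^2)<1.$$

The periodic orbit is therefore attracting. Its basin is open and contains the axis points corresponding to $y_0,y_1,\dots$, which tend to zero. ∎

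*Proof of Theorem 4:* All constants below are independent of $b$, $L$, $K$, and $\epsilon$. Evaluate $p_s$ and $q_s$ at $b_0$. By Lemma 1,

$$\|\mathbf w(k)\|^2\le R_+:=\max\{\|\mathbf w(0)\|^2,\ c/(\eta p_s)\},\qquad\nu:=\lambda-\eta q_sR_+>0.$$

By (3), $\|\mathbf w(k)\|^2\ge\min\{\|\mathbf w(0)\|^2,\ \nu^2\alpha/(\eta q_s)\}$.

Write $z_i'=m_iz_i+b\xi_i$, with $m_i$ as in (4). Then $m_i\in[\nu,\lambda]$ by (5) and (10). Given the past, $\boldsymbol\xi$ is an average of $L$ independent, centered, uniformly bounded vectors.

Put $\omega_i=z_i/z_j$. Choose $\epsilon_1\in(0,1]$ so that $\sigma\kappa_i(|\omega_i(0)|+\epsilon_1)^2<\sigma\kappa_j$ for all $i\ne j$. After decreasing $\delta$, it suffices to treat $\epsilon\le\epsilon_1$.

Let $G$ be the set of states, within the above norm bounds, with $|\omega_i|\le|\omega_i(0)|+\epsilon_1$ for all $i\ne j$. On $G$, $|z_j|$ is bounded below, and $0<m_i/m_j\le\chi:=1-\delta_1b$ for a constant $\delta_1\in(0,1/b_0)$. When $b\|\boldsymbol\xi\|$ is below a small constant,

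$$\omega_i'=\frac{m_i}{m_j}\omega_i+b\zeta_i+e_i,\qquad\zeta_i=\frac{\xi_i-(m_i/m_j)\omega_i\xi_j}{m_jz_j},\qquad|e_i|\le C_1b^2\|\boldsymbol\xi\|^2.$$

Set $\zeta_i=0$ outside $G$. By Hoeffding's lemma [13], $\xi_i$ and $\zeta_i$ are conditionally centered and sub-Gaussian, with variance proxy $C_2/L$. Also, $b^2\sum_{l\ge0}\chi^{2l}\le b/\delta_1$.

Fix a small constant $\delta_2>0$. Chernoff's bound and a union bound show that, with probability at least $1-CK^2e^{-\delta L\epsilon^2/b}$,

$$b\|\boldsymbol\xi(t)\|^2\le\delta_2\epsilon,\qquad\Big|b\sum_{l=t}^{k-1}\chi^{k-1-l}\zeta_i(l)\Big|\le\frac\epsilon2$$

for all $0\le t<k\le K$ and $i\ne j$. If $\delta_2$ is small enough, the first bound makes the expansion valid on $G$, with $|e_i|\le\delta_1b\epsilon/2$.

On this event, suppose the states before time $k$ lie in $G$, and suppose $\omega_i(k)>0$. Let $t$ be the last earlier time with $\omega_i(t)\le0$, or $t=0$ if there is none. Iterating from $t$ gives

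$$\omega_i(k)\le\chi^k|\omega_i(0)|+\sum_{l=t}^{k-1}\chi^{k-1-l}\big(b\zeta_i(l)+e_i(l)\big)\le\chi^k|\omega_i(0)|+\epsilon.$$

The case $\omega_i(k)<0$ is symmetric. Hence the state at time $k$ lies in $G$, and induction completes the proof. ∎
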